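\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Causal Bandits over a Markov Equivalence Class:\\ Learning All Arms from a Few Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal bandit with $K$ manipulable variables, observational data determine the causal graph only up to Markov equivalence, and the effects of all $K$ variables may remain undetermined. Existing regret bounds either grow polynomially with $K$ or require certain effects to exceed a fixed gap. We show that neither is necessary. Suppose that the observational distribution and the equivalence class are given, that there are no latent confounders, and that an overlap condition holds. Let $\omega$ be the size of the largest undirected clique of the class. We estimate the rewards of all atomic interventions within $\epsilon$ from $\mathrm{poly}(\omega,\log K)/\epsilon^2$ experimental samples in linear models, and from $e^{O(\omega)}\mathrm{polylog}(K)/\epsilon^2$ samples in nonparametric models. Effect sizes, degrees and the parents of the reward are unrestricted. In linear models with interventions of both signs, the regret after $T$ rounds is $\widetilde O(\omega^{3/2}\sqrt T)$, against a lower bound of order $\sqrt{\omega T}$. With one arm per variable and fixed $\omega\ge2$, the minimax regret is $\min\{T^{2/3},\sqrt{KT}\}$ up to logarithmic factors. Exponential dependence on $\omega$ is unavoidable in the nonparametric case. The guarantees extend to completely unknown faithful Gaussian graphs with a finite observational sample. One latent confounder at an unknown location restores the rate $\sqrt{KT}$.
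\end{abstract}

\section{Introduction}

\subsection{Multi-armed bandit}

In a multi-armed bandit, a learner repeatedly pulls one of $K$ arms and receives a random reward. When the arms are unrelated, estimating all their means within $\epsilon$ takes about $K/\epsilon^2$ pulls, and the minimax regret after $T\ge K$ rounds is of order $\sqrt{KT}$ \cite{LS}. An arm that has not been pulled could be the best one, so little can be guaranteed when the budget is smaller than $K$. To do better, the learner must draw conclusions about arms that it never tries.

\subsection{Causal bandit}

In a causal bandit \cite{LLR}, the arms are interventions on a system described by a directed acyclic graph (DAG), and every pull reveals all the variables. A known graph can be used to share samples across arms \cite{LLR} or to discard arms in advance \cite{LB}. Park and Lee \cite{PL} discard arms when only an equivalence class of graphs is known.

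For unknown graphs, improvements in the dependence on $K$ have relied on gap conditions. Lu, Meisami and Tewari \cite{LMT} take the equivalence class and the observational distribution of the variables as input. Their regret is logarithmic in $K$ for certain classes of graphs when the reward has one parent. They assume that every edge, and every ancestor of the reward, has an effect bounded away from zero. Even for forests, their bound is linear in the maximum degree and in the number of chain components. Konobeev et al.\ \cite{KEK} use similar gaps to search for the parents of the reward. Yan and Tajer \cite{YT} treat linear models with soft interventions under a gap condition, at a cost linear in the number of nodes. When the distribution is unrestricted, atomic interventions are no easier than unrelated arms \cite{LMT,SEK}.

Our starting point is the work of Zhao and Zhou \cite{ZZ}, who ask whether abundant observational data can remove the dependence on $K$ in Gaussian DAGs. Their BA-UCB algorithm validates an adjustment set for each arm by experiment. The leading term of its regret, $\sqrt{T\log T}$, is free of $K$. Validation adds a term of order $K\log T/\delta_0^2$, where $\delta_0$ is a lower bound on the bias of every invalid adjustment set. Thus every arm is still pulled, and the bound is not uniform over models. They leave non-Gaussian and nonparametric models open.

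A related literature designs experiments to orient the edges of an equivalence class. It has developed searches based on central nodes \cite{Green} and clique separators \cite{CSB,SZU}, assuming noiseless experiments or a minimum edge strength. Orienting all edges can require intervening on $K/2$ variables, as a perfect matching shows. The effects that remain possible before any experiment were described by Maathuis et al.\ \cite{MKB}.

\subsection{Contributions of this work}

Consider a laboratory that wants to know which of many thousands of genes has the largest effect on a trait. It has ample unperturbed measurements but can perturb only a small fraction of the genes. We ask whether such a budget can suffice to learn the effects of all the genes, when many edges may be too weak to orient.

The answer depends on the size $\omega$ of the largest undirected clique of the equivalence class. Under an overlap condition, we prove the following.
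\begin{enumerate}
\item All rewards can be estimated within $\epsilon$ from a total number of experimental samples that is polylogarithmic in $K$ and proportional to $\epsilon^{-2}$ (Theorem~\ref{thm:est}). This holds for every equivalence class, with no gap condition, in linear models with arbitrary noise and in nonparametric models.
\item In linear models with both arms $do(X_j=\pm1)$, the regret is $\widetilde O(\omega^{3/2}\sqrt T)$, with no additive term polynomial in $K$ (Theorem~\ref{thm:sqrt}).
\item With one arm per variable, the best rate that is polylogarithmic in $K$ is $T^{2/3}$, even for Gaussian trees (Theorems~\ref{thm:general} and~\ref{thm:lower}).
\item The cost must grow polynomially with $\omega$ in linear models and exponentially in nonparametric models (Theorem~\ref{thm:lower}).
\end{enumerate}
The main tool is a stability lemma. It says that the variance of the reward can be divided correctly among the parts of a graph as soon as the mechanisms on their boundaries are known approximately. No edge has to be oriented correctly.

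Section~\ref{sec:setup} states the problem and Section~\ref{sec:alg} gives the algorithms. Sections~\ref{sec:regret} and~\ref{sec:lower} contain the upper and lower bounds. Section~\ref{sec:latent} treats latent confounders, and Section~\ref{sec:disc} lists what remains open. Complete proofs are in the supplementary material.

\section{Problem formulation}\label{sec:setup}

Let $X=(X_1,\dots,X_K)$, $K\ge2$, follow a causal model with DAG $G$ and no latent confounders. We count every node as its own ancestor and descendant. The reward $Y$ has no children and may depend on all of $X$. Thus $\E(Y\mid X)=y(X)$ for the same function $y$ under the observational law $P$ and under every intervention. We normalize $\E Y=0$ and $\Var(Y)\le1$ under $P$.

Each node $j$ has a finite nonempty set $\cA_j$ of arms that intervene on $X_j$ alone. In round $t$ the learner chooses an arm $a_t$ and observes one sample of $(X,Y)$. Write $\E_a$ for expectation under arm $a$, and let $\mu_a=\E_aY$ and $\mu^*=\max_a\mu_a$. The regret after $T\ge2$ rounds is
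\[
\cR_T=\E\sum_{t=1}^T(\mu^*-\mu_{a_t}).
\]
We study two models. In both, a known constant $\kappa\ge1$ measures the overlap between the interventions and the natural variation of the system.

\begin{assumption}[Linear model]\label{ass:lin}
We have $X_j=\sum_{i\in\pa_G(j)}\beta_{ij}X_i+e_j$, where the errors $e_j$ are independent and centered, with variances $\sigma_j^2$ satisfying $1/\kappa\le\sigma_j^2\le\Var(X_j)\le1$. The function $y$ is linear. The set $\cA_j$ consists of one or both of the arms $do(X_j=\pm1)$.
\end{assumption}

\begin{assumption}[Nonparametric model]\label{ass:np}
Each $X_j$ has a positive conditional density $p_j$ given its parents, with respect to some measure. Arm $a\in\cA_j$ draws $X_j$ from a known density $q_a$. If $\bar q_j$ is the average of $q_a$ over $\cA_j$, then $q_a\le\kappa p_j$ and $p_j\le\kappa\bar q_j$.
\end{assumption}

For standardized variables, Assumption~\ref{ass:lin} holds with $1/\kappa$ equal to the smallest eigenvalue of the covariance matrix, which also enters the bounds of \cite{ZZ}. For finite-valued variables with all arms $do(X_j=x)$, Assumption~\ref{ass:np} holds if every conditional probability is at least $1/\kappa$. In both models an edge may be arbitrarily weak or have no effect.

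The learner does not know $G$. It is given the completed partially directed graph (CPDAG) $\cE$ that represents the Markov equivalence class of $G$. It is also given $P$, or only the covariance matrix of $(X,Y)$ under Assumption~\ref{ass:lin}. Corollary~\ref{cor:finite} replaces both inputs by an observational sample.

The \emph{chain components} of $\cE$ are the connected components of its undirected part, and $\omega$ is the size of the largest clique in that part. Thus $\omega\le2$ for every forest, and $\omega$ never exceeds the maximum in-degree plus one. We use three known facts.
\begin{itemize}
\item[(G1)] Each chain component $U$ induces an undirected chordal graph, and all its nodes have the same set $D_U$ of directed parents. The members of the class are obtained by orienting each component acyclically and without v-structures \cite{AMP,HB}.
\item[(G2)] A chordal graph on a set $A$ has at most $|A|$ maximal cliques. It has a nonempty clique whose removal leaves components of size at most $|A|/2$ \cite{GRE}.
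\item[(G3)] Every ordering of an undirected clique is induced by some member of the class. It suffices to start a maximum cardinality search with that clique \cite{TY}.
\end{itemize}
Throughout, $c$ and $C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log(KT)$.

\section{The variance-splitting algorithm}\label{sec:alg}

\subsection{The main idea}

Let $\cH$ be the space of affine functions of $X$ under Assumption~\ref{ass:lin}, and of all square-integrable functions of $X$ under Assumption~\ref{ass:np}. Its inner product is $\ip fg=\E fg$ under $P$. Let $\cH_S$ be the subspace of functions of $X_S$, and let $\Pi_S$ be the orthogonal projection onto it.

For a member $H$ of the class, put $e_j^H=X_j-\Pi_{\pa_H(j)}X_j$ in the linear model. Define the \emph{representer} of an arm $a\in\cA_j$ by
\[
u_a^H=\frac{x\,e_j^H}{\|e_j^H\|^2}\quad\text{for }a=do(X_j=x),
\qquad\text{or}\qquad
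u_a^H=\frac{q_a(X_j)}{p(X_j\mid X_{\pa_H(j)})}-1,
\]
in the linear and nonparametric models respectively. Let $\mathbb G$ be the set of members $H$ whose residual variances or conditional densities satisfy the inequalities of the assumption in force. Then $G\in\mathbb G$. We omit the superscript when $H=G$.

Adjustment for the parents of $j$ gives $\mu_a=\ip y{u_a}$. Representers at different nodes are orthogonal, so by Bessel's inequality at most $\kappa/\epsilon^2$ nodes have an arm with $|\mu_a|\ge\epsilon$. The task is to find the large coefficients of a known function in an unknown orthogonal system. We divide the graph recursively and follow the parts that carry variance, in the spirit of the Goldreich--Levin search for large Fourier coefficients \cite{GL,KM}. As in \cite{CSB}, we divide along clique separators.

A \emph{piece} is a nonempty connected subset $B$ of a chain component $U$. Let $N_B$ be the set of its neighbors in $U\setminus B$, and let $\bar B=B\cup N_B\cup D_U$. For $H\in\mathbb G$, define
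\begin{equation}\label{eq:block}
W_B^H=B\cup\{j\in N_B:\pa_H(j)\cap B\ne\emptyset\},\qquad
J_B^H=\bar B\setminus W_B^H,\qquad
M_B^H=\Pi_{\bar B}-\Pi_{J_B^H}.
\end{equation}
If $H$ is the true graph, the projection $M_B^H$ preserves the effect of every arm in $B$. For a fixed $H$, the projections of disjoint nonadjacent pieces are orthogonal. For $B=U$ the projection does not depend on $H$, and we write $M_U$.

\subsection{Elimination of parent sets}

To \emph{sample node $j$} means to pull a fixed arm of $\cA_j$ in the linear model, and a uniformly random arm of $\cA_j$ in the nonparametric model. Let $u_j^H$ be the corresponding representer, which in the second case is the average of the $u_a^H$. It depends on $H$ only through $\pa_H(j)$. By (G1) and (G2) it takes at most $K2^\omega$ values, which we call candidates.

Fix $\delta\in(0,1/2]$. The algorithms maintain a set $\mathbb H\subseteq\mathbb G$ of plausible DAGs. A \emph{probe of $j$ at accuracy $\tau\le1$} samples node $j$ in $\lceil8\log(K^34^\omega/\delta)\rceil$ groups of $\lceil96\kappa/\tau^2\rceil$ rounds each. For every pair of distinct candidates $u,u'$, it forms $g=(u-u')/\|u-u'\|$ and computes the median $\widehat m_g$ of the group means of $g(X)$. It then deletes from $\mathbb H$ every $H$ such that
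\[
|\ip g{u_j^H}-\widehat m_g|>\tau/2\quad\text{for some }g.
\]
This is minimum-distance selection \cite{DL} with median-of-means estimates. Wrong parent sets may survive, but only if their representers are close to the true one.

\subsection{Algorithm description}

Let $L=1+\lfloor\log_2K\rfloor$ and $\ell=\omega+\log(K/\delta)$. Define
\begin{equation}\label{eq:const}
\Gamma=\begin{cases}\sqrt{\kappa\omega}&\text{under Assumption~\ref{ass:lin}},\\ \omega\kappa^{2\omega}&\text{under Assumption~\ref{ass:np}},\end{cases}
\qquad\qquad \Lambda=\kappa\omega\Gamma^2L^3\ell .
\end{equation}
Algorithm~\ref{alg:split} assigns a function $f_A$ to each piece $A$ that it visits. It spends on $A$ a number of samples proportional to $\|f_A\|^2$.

\begin{algorithm}[ht]
\caption{Variance splitting}\label{alg:split}
\begin{algorithmic}[1]
\Require Accuracy $\epsilon>0$ and failure probability $\delta$.
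\State $\mathbb H\gets\mathbb G$ and $\eta\gets\epsilon/L$.
\State Call \Call{Visit}{$U,M_Uy$} for each chain component $U$.
\Procedure{Visit}{$A,f_A$}
\If{$\sqrt\kappa\,\|f_A\|\le\eta$} \Comment{$A$ is \emph{dropped}}
\State $\widehat\mu_a\gets0$ for every arm at a node of $A$.
\Else \Comment{$A$ is \emph{split}}
\State Choose a clique $S_A\subseteq A$ as in (G2), and set $\tau_A\gets\eta/(\Gamma\|f_A\|)$.
\State Probe every $j\in S_A$ at accuracy $\tau_A$. Then pick any $H_A\in\mathbb H$.
\State $\widehat\mu_a\gets\ip{f_A}{u_a^{H_A}}$ for every arm at a node of $S_A$.
\State Call \Call{Visit}{$B,M_B^{H_A}f_A$} for each component $B$ of $A\setminus S_A$.
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:bandit} turns these estimates into a bandit policy. Version I commits to one arm. Version II, for linear models with both signs, continues by successive elimination \cite{EMM}. If $\mathbb H$ ever becomes empty, Algorithm~\ref{alg:split} halts with arbitrary estimates and Algorithm~\ref{alg:bandit} plays arbitrarily.

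\begin{algorithm}[ht]
\caption{Bandit policy, stopped after $T$ rounds}\label{alg:bandit}
\begin{algorithmic}[1]
\State $\delta\gets T^{-3}$. In Version I, $\epsilon_0\gets(\sqrt\kappa\Lambda/T)^{1/3}$. In Version II, $\epsilon_0\gets(\Lambda/T)^{1/2}$.
\For{$k=\lceil\log_2T\rceil,\dots,1,0$}
\State Run Algorithm~\ref{alg:split} with $\epsilon=2^k\epsilon_0$.
\State Version I: leave the loop if one estimate exceeds all others by more than $2\epsilon$.
\State Version II: leave the loop if $\max_a\widehat\mu_a\ge4\epsilon$.
\EndFor
\State Version I: pull an arm with the largest estimate in all remaining rounds.
\State Version II: keep $\mathbb H$, and set $\cA'\gets\{a:\widehat\mu_a\ge\max_b\widehat\mu_b-2\epsilon\}$ and $\Xi\gets17\sqrt\omega L\epsilon$.
\For{$\tau=1,\frac12,\frac14,\dots$}
\State For each $a\in\cA'$, probe its node at accuracy $\tau$, using $a$ as the fixed arm.
\State Pick $H\in\mathbb H$. Keep in $\cA'$ the arms with $\ip y{u_a^H}\ge\max_{b\in\cA'}\ip y{u_b^H}-2\Xi\tau$.
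\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
In the linear model with fixed $\omega$, the running time is polynomial. The set $\mathbb H$ is stored as a list of allowed parent sets for each node. A choice from these lists is a member of the class if it orients each edge once and creates no directed triangle. These constraints involve only cliques, so a member can be found by dynamic programming on a clique tree.
\end{remark}

\section{Regret analysis}\label{sec:regret}

\subsection{Main results}

\begin{theorem}\label{thm:est}
Under Assumption~\ref{ass:lin} or~\ref{ass:np}, Algorithm~\ref{alg:split} uses at most $C\Lambda/\epsilon^2$ rounds and intervenes on at most $\kappa\omega L^3/\epsilon^2$ distinct variables. With probability at least $1-\delta$,
\[
|\widehat\mu_a-\mu_a|\le\epsilon\quad\text{for every arm }a.
\]
\end{theorem}

Explicitly, $\Lambda=\kappa^2\omega^2L^3\ell$ in the linear model and $\Lambda=\kappa^{4\omega+1}\omega^3L^3\ell$ in the nonparametric model. In all regret bounds we take $\delta=T^{-3}$. Let $\Delta$ be the difference between the rewards of the two best arms.

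\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:lin} or~\ref{ass:np}, Version I of Algorithm~\ref{alg:bandit} satisfies
\[
\cR_T\le C\min\Big\{(\sqrt\kappa\,\Lambda)^{1/3}\,T^{2/3},\ \frac{\sqrt\kappa\,\Lambda}{\Delta^2}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:sqrt}
Under Assumption~\ref{ass:lin}, with both arms $do(X_j=\pm1)$ available at every node, Version II of Algorithm~\ref{alg:bandit} satisfies
\[
\cR_T\le C\sqrt{\Lambda T}=\widetilde O\big(\kappa\,\omega^{3/2}\sqrt T\big).
\]
\end{theorem}

Now suppose that neither $\cE$ nor $P$ is given. A Gaussian law of $X$ is \emph{$\lambda$-faithful} to $G$ if the partial correlation of $X_i$ and $X_j$ given $X_S$ is at least $\lambda$ in absolute value whenever $S$ does not d-separate them. Every faithful law has this property for some $\lambda>0$.

\begin{corollary}\label{cor:finite}
Suppose that Assumption~\ref{ass:lin} holds, that $(X,Y)$ is nondegenerate Gaussian with all variances at most $1/2$, and that $\sigma_j^2\ge2/\kappa$ for all $j$. Suppose that the law of $X$ is $\lambda$-faithful to $G$. A learner that is given only $\kappa$, $\lambda$ and
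\[
n_0\ge C(K+\log T)(\lambda^{-2}+\kappa KT)
\]
observational samples can achieve $\cR_T\le C(\sqrt\kappa\Lambda)^{1/3}T^{2/3}$. If both signs are available, it can achieve $\cR_T\le C\sqrt{\Lambda T}$.
\end{corollary}

\subsection{Implications}

For fixed $\omega$ and $\kappa$, Theorem~\ref{thm:est} estimates all the rewards at the cost of estimating one mean, up to logarithmic factors. For example, on any tree, $O(\epsilon^{-2}\log^4K)$ samples suffice, whatever the degrees and the reward function. Most variables are never manipulated.

Theorem~\ref{thm:sqrt} gives the kind of bound sought in \cite{ZZ}. It has no term $K\log T/\delta_0^2$, and it is informative when $T$ is much smaller than $K$. The price is knowledge of the equivalence class, which BA-UCB does not need. In Corollary~\ref{cor:finite} this price is paid entirely in observational data, since $\lambda$ affects $n_0$ but not the regret. Some such price is necessary. Applied to the complete graph, Theorem~\ref{thm:lower}(a) below shows that exact knowledge of $P$ alone does not improve on $\sqrt{KT}$.

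Compared with \cite{LMT}, overlap and the observational regression $y$ take the place of both gap conditions. The restrictions on the graph and on the parents of the reward are removed. So is the dependence on the degree and on the number of chain components.

\subsection{Proof outline}

The central step is Lemma~\ref{lem:stab}. If $\|u_j^H-u_j\|\le\tau$ for every $j$ on the boundary $N_B$ of a piece, then
\[
\|u_a-M_B^Hu_a\|\le\Gamma\tau\quad\text{for every arm }a\text{ in }B,
\]
however $H$ and $G$ differ elsewhere. Each step of the recursion therefore changes the effects inside a piece by at most $\eta$. By orthogonality, the squared norms $\|f_A\|^2$ at any one depth sum to at most one. These two facts give Theorem~\ref{thm:est}, and Theorem~\ref{thm:general} follows.

For Theorem~\ref{thm:sqrt}, the first loop ends with $\epsilon$ of order $\mu^*$ and leaves at most $\kappa/\epsilon^2$ arms. Lemma~\ref{lem:lip} shows that every surviving DAG satisfies $|\ip y{u_a^H}-\mu_a|\le\Xi\|u_a^H-u_a\|$. The remaining arms thus behave as if their noise had standard deviation $\widetilde O(\epsilon)$, for fixed $\kappa$ and $\omega$. This cancels their number in the regret.

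\section{Lower bounds}\label{sec:lower}

Each bound below holds for every learner, in the worst case over a family of models that share the same $P$ and $\cE$.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(a)] Fix any CPDAG with $\omega\ge4$. For Gaussian models satisfying Assumption~\ref{ass:lin} with $\kappa=2$ and both signs,
\[
\cR_T\ge c\min\{T,\sqrt{\omega T}\}.
\]
Estimating all rewards within $\epsilon\le1/24$ with probability $3/4$ takes at least $c\,\omega/\epsilon^2$ rounds.
\item[(b)] Let $2\le\omega\le K/2$. For some CPDAG and Gaussian models satisfying Assumption~\ref{ass:lin} with $\kappa=2$ and the arms $do(X_j=1)$,
\[
\cR_T\ge c\min\{T,\ \omega^{1/6}T^{2/3},\ \sqrt{KT}\}.
\]
For $\omega=2$, this also holds under Assumption~\ref{ass:np} with $\kappa=3$ and one arm per node.
\item[(c)] Let $\omega\ge56$ be even and $K\ge3\omega$. For some CPDAG and binary models satisfying Assumption~\ref{ass:np} with $\kappa=4$ and all arms $do(X_j=\pm1)$,
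\[
\cR_T\ge c\min\{T,\ K/\omega,\ (4/3)^{\omega/4}\}.
\]
\end{itemize}
\end{theorem}

By (a), the clique size determines the complexity of every linear class with $\omega\ge4$, up to a power and logarithmic factors. By (c), no bound of the form $\mathrm{poly}(\omega,\log K)\,T^{1-c}$ holds in the nonparametric model.

For $k$ arms whose rewards have second moments at most $v$, robust UCB has regret $O(\sqrt{vkT\log T})$ \cite{BCL}. It applies to $y(X)$ with $v=6\kappa$, by Lemma~\ref{lem:rep}. Together with Theorem~\ref{thm:general} and (b), this settles the case of one arm per node. For fixed $\omega\ge2$ and $\kappa\ge3$, the minimax regret in either model is
\[
\min\{T^{2/3},\sqrt{KT}\}\quad\text{up to logarithmic factors}.
\]
In particular, the validation term in \cite{ZZ} cannot simply be deleted when each variable is pushed in one direction. As with weakly observable feedback graphs \cite{ACDK}, the arm that reveals the most may have a poor reward.

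\section{Latent confounders}\label{sec:latent}

Let $X$ and the arms be as in Assumption~\ref{ass:lin}, but now let $Y=\sum_j\beta_jX_j+\xi$. The centered error $\xi$ may be correlated with $e_j$ for $j$ in a known set $\mathcal I_1$ of size $K_1\ge2$, and is uncorrelated with the other errors. Assume $\Var(Y)\le1$ and $|\mu_a|\le1$ for all $a$.

\begin{theorem}\label{thm:latent}
In this model some policy satisfies $\cR_T\le C\Lambda^{1/3}T^{2/3}+C\sqrt{K_1T\log T}$. Every policy has $\cR_T\ge c\min\{T,\sqrt{K_1T}\}$ in some Gaussian model in which $G$ has no edges and only one node of $\mathcal I_1$ is confounded.
\end{theorem}

The cost is thus set by the number of nodes that might be confounded. A single confounder that could lie anywhere forces the rate $\sqrt{KT}$.

\section{Discussion}\label{sec:disc}

Under overlap and without confounding, the number of variables has only a logarithmic effect on the experimental cost of a causal bandit, once the observational distribution and the equivalence class are known. The cost is governed by the largest undirected clique.

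Several questions remain. In the linear model, the sample complexity lies between $\omega/\epsilon^2$ and $\omega^3/\epsilon^2$ up to logarithmic factors, and we have not determined the exponent. The observational sample in Corollary~\ref{cor:finite} is large, and $\lambda$ can be very small in dense graphs \cite{URBY}. In the nonparametric model we assume exact conditional expectations under $P$ and do not address their estimation or computation. We also do not treat confounding among the variables $X_j$.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary Material: Proofs and Technical Details\end{center}

\section{Some general bounds}

Under Assumption~\ref{ass:np}, $\Pi_S$ is conditional expectation given $X_S$, and the law of $X$ factorizes according to every $H\in\mathbb G$. Under Assumption~\ref{ass:lin}, statements about projections depend only on the covariance matrix, which is nonsingular. We may therefore check them for Gaussian errors, where the same two facts hold.

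\begin{lemma}\label{lem:rep}
Let $H\in\mathbb G$ and $a\in\cA_j$.
\begin{itemize}
\item[(i)] $u_a^H\in\cH_{\{j\}\cup\pa_H(j)}$ and $\|u_a^H\|^2\le\kappa$. If $S$ contains no descendant of $j$ in $H$, then $\Pi_Su_a^H=0$. In particular, representers at distinct nodes of $H$ are orthogonal.
\item[(ii)] For $f\in\cH$, we have $\E_af-\E f=\ip f{u_a}$ and $\E_af^2\le6\kappa\|f\|^2$.
\item[(iii)] $\|u_a^H-u_a\|\le\Gamma\|u_j^H-u_j\|$.
\end{itemize}
By averaging, (i) and (ii) also hold for sampling node $j$, with $u_j$ in place of $u_a$.
\end{lemma}

\begin{proof}
In the linear model, (i) follows from the local Markov property and $\|u_a^H\|=1/\|e_j^H\|$. The intervention $do(X_j=x)$ amounts to adding $x-X_j$ to $e_j$. It therefore changes $f(X)$ into
\begin{equation}\label{eq:do}
f(X)+(x-X_j)\ip f{e_j}/\sigma_j^2 .
\end{equation}
This gives the mean in (ii). The $L^2$ norm of \eqref{eq:do} is at most $(1+\sqrt{2\kappa})\|f\|\le\sqrt{6\kappa}\|f\|$. Part (iii) holds because the two signs have opposite representers.

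In the nonparametric model, $1+u_a^H$ lies in $[0,\kappa]$ and has conditional mean one given the nondescendants of $j$. This gives (i). Part (ii) holds because $1+u_a$ is the density of the interventional law with respect to $P$. Finally, $u_a^H-u_a=(q_a/\bar q_j)(u_j^H-u_j)$ and $q_a/\bar q_j\le\kappa^2\le\Gamma$.
\end{proof}

It follows that $\mu_a=\ip y{u_a}$ and $|\mu_a|\le\sqrt\kappa$. Say that a probe of $j$ at accuracy $\tau$ \emph{succeeds} if it does not delete $G$ and every $H$ that it retains satisfies $\|u_j^H-u_j\|\le\tau$.

\begin{lemma}\label{lem:probe}
A probe at accuracy $\tau\le1$ uses at most $C\kappa\ell/\tau^2$ rounds. Given the past, it succeeds with probability at least $1-\delta/K$.
\end{lemma}

\begin{proof}
The number of rounds follows from the definition. Each test function $g$ is centered under $P$ and has norm one. Under sampling, it has mean $\ip g{u_j}$ and variance at most $6\kappa$. By Chebyshev's inequality, a group mean errs by more than $\tau/2$ with probability at most $1/4$. By Hoeffding's inequality, the median of $k$ groups does so with probability at most $e^{-k/8}$. There are at most $K^24^\omega$ test functions, so with probability at least $1-\delta/K$ all medians are within $\tau/2$. Then $G$ is not deleted. If $H$ is retained and $u_j^H\ne u_j$, the test function of this pair gives $\|u_j^H-u_j\|=\ip g{u_j^H-u_j}\le\tau$.
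\end{proof}

\section{Structure and stability of the projections}

\begin{lemma}\label{lem:block}
Let $H\in\mathbb G$, let $B$ be a piece, and let $W,J,M$ be as in \eqref{eq:block}. All graph relations refer to $H$.
\begin{itemize}
\item[(i)] Every parent of a node of $W$ lies in $\bar B$. Every node of $J$ is an ancestor of every node of $B$. Moreover $|J\cap N_B|\le\omega$.
\item[(ii)] If $S$ contains no descendant of a node of $B$, then $M\Pi_S=0$.
\item[(iii)] The range of $M$ contains $u_a^H$ for every arm at a node of $W$. In the linear model it is spanned by the $e_j^H$, $j\in W$.
\item[(iv)] If a piece $B'$ is disjoint from $B\cup N_B$, then $M_B^HM_{B'}^H=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $U$ be the chain component containing $B$. By (G1), $H$ has no v-structure within $U$, and all parents outside $U$ lie in $D_U$. The parents of a node of $B$ clearly lie in $\bar B$. If $j\in W\setminus B$, it has a parent $b\in B$. Every other parent of $j$ in $U$ is adjacent to $b$, and so lies in $\bar B$.

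Nodes of $D_U$ are parents of all nodes of $B$. Let $j\in J\cap N_B$ and $b\in B$, and take a shortest path from $j$ to $b$ within $B\cup\{j\}$, ignoring directions. Its first edge points away from $j$, since $j$ has no parent in $B$. The path has no chord, and hence no collider. It is therefore directed. If $b$ is the first node of $B$ in a topological order, the path must be a single edge. So $J\cap N_B$ lies in the clique $\pa_H(b)\cap U$.

(ii) Let $Z$ be the set of nodes with no ancestor in $B$. It contains $S$, is disjoint from $W$, and contains $J$ by (i) and acyclicity. Both $Z$ and $Z\cup W$ are closed under taking parents. The conditional density of $X_W$ given $X_Z$ is thus the product of the factors of the nodes of $W$. By (i), it depends on $X_Z$ only through $X_J$. Hence $\Pi_Z\Pi_{\bar B}=\Pi_J$ and $\Pi_ZM=0$. Taking adjoints proves (ii).

(iii) These representers lie in $\cH_{\bar B}$ by (i). They are orthogonal to $\cH_J$ because $J\subseteq Z$ contains no descendant of a node of $W$. In the linear model the range of $M$ has dimension $|W|$.

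(iv) Suppose that $\overline{B'}$ contains a descendant of some $b\in B$. Since $b\notin W_{B'}^H$, part (i) shows that a directed path from $b$ to $\overline{B'}$ meets $J_{B'}^H$. Then $b$ is an ancestor of every node of $B'$. If the same held with $B$ and $B'$ exchanged, $H$ would have a cycle. By symmetry we may thus assume that $\overline{B'}$ contains no descendant of a node of $B$. The range of $M_{B'}^H$ lies in $\cH_{\overline{B'}}$, so (ii) applies.
\end{proof}

In the linear model, let $\Phi_S$ be the projection onto the span of the true errors $e_j$, $j\in S$.

\begin{lemma}[Stability]\label{lem:stab}
Let $B$ be a piece and let $H\in\mathbb G$ satisfy $\|u_j^H-u_j\|\le\tau$ for all $j\in N_B$. Then every arm $a$ at a node of $B$ satisfies
\[
\|u_a-M_B^Hu_a\|\le\Gamma\tau .
\]
In the linear model, write $J=J_B^G$ and $J'=J_B^H$, and let $\cV'$ be the orthogonal complement of $\cH_J$ in $\cH_{J\cup J'}$. Then also
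\begin{equation}\label{eq:stab}
\|\Phi_Bv\|\le\sqrt\omega\,\tau\|v\|\quad\text{for all }v\in\cV',
\qquad\qquad
\|\Phi_B(I-M_B^H)\|\le\sqrt\omega\,\tau .
\end{equation}
\end{lemma}

\begin{proof}
In both models put $J=J_B^G$, $J'=J_B^H$ and $F=J'\setminus J$. Then $F\subseteq N_B\cap W_B^G$, and $|F|\le\omega$ by Lemma~\ref{lem:block}(i).

Let $j\in F$. Since $j\in W_B^G$, we have $u_j\in\cH_{\bar B}$. Since $j\in J'$, neither $j$ nor its parents in $H$ descend from $B$ in $H$. So $M_B^Hu_j^H=0$ by Lemma~\ref{lem:block}(ii). Therefore
\begin{equation}\label{eq:key}
\|u_j-\Pi_{J'}u_j\|=\|M_B^Hu_j\|=\|M_B^H(u_j-u_j^H)\|\le\tau\qquad(j\in F).
\end{equation}
Also $u_a\in\cH_{\bar B}$, so the quantity to be bounded is $\|\Pi_{J'}u_a\|$.

\emph{Linear model.} Let $\cV$ be the span of the $u_j$, $j\in F$. These vectors are mutually orthogonal, are orthogonal to $\cH_J$, and have norm $1/\sigma_j\ge1$. By \eqref{eq:key} and the Cauchy--Schwarz inequality, every unit vector of $\cV$ is within $\sqrt\omega\tau$ of $\cH_{J\cup J'}$. Being orthogonal to $\cH_J$, it is within the same distance of $\cV'$.

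The spaces $\cV$ and $\cV'$ both have dimension $|F|$. For such spaces, the largest distance from a unit vector of one to the other is the same in both directions. Indeed, it equals $(1-s^2)^{1/2}$, where $s$ is the smallest singular value of the square matrix of inner products between orthonormal bases. So every unit vector of $\cV'$ is within $\sqrt\omega\tau$ of $\cV$. Since $F\cap B=\emptyset$, the projection $\Phi_B$ vanishes on $\cV$. This proves the first inequality in \eqref{eq:stab}.

Now let $g$ be in the range of $\Phi_B$. Then $g\in\cH_{\bar B}$ and $g\perp\cH_J$, so $v=\Pi_{J\cup J'}g$ lies in $\cV'$. We have $\|v\|^2=\ip g{\Phi_Bv}\le\sqrt\omega\tau\|g\|\|v\|$. Hence
\[
\|(I-M_B^H)g\|=\|\Pi_{J'}g\|\le\|v\|\le\sqrt\omega\,\tau\|g\|.
\]
Taking adjoints gives the second inequality in \eqref{eq:stab}. Taking $g=u_a$ gives the first claim.

\emph{Nonparametric model.} For $j\in F$, let $r_j=1+u_j=\bar q_j/p_j$ and $\bar r_j=\Pi_{J'}r_j$. Both lie in $[1/\kappa,\kappa]$. Put $R=\prod_{j\in F}r_j$ and $\bar R=\prod_{j\in F}\bar r_j$.

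Let $h$ be a bounded function of $X_{J\cup F}$. Then $\E[hR]$ is the mean of $h$ when each $X_j$, $j\in F$, is drawn independently from $\bar q_j$. Likewise, $\E[hR(1+u_a)]$ is its mean when arm $a$ is applied as well. The set $J$ contains no descendant of $B\cup F$ in $G$. In both cases, therefore, $X_J$ has its observational law and $X_F$ is independent of it with density $\prod_{j\in F}\bar q_j$. The two means agree, so $\E[u_aR\mid X_{J\cup F}]=0$.

Since $\bar R$ is a function of $X_{J'}$ and $J'\subseteq J\cup F$, it follows that $\Pi_{J'}(u_aR/\bar R)=0$. Using $|u_a|\le\kappa$,
\[
\|\Pi_{J'}u_a\|=\big\|\Pi_{J'}\big(u_a(1-R/\bar R)\big)\big\|\le\kappa\,\|1-R/\bar R\|.
\]
Each ratio $r_j/\bar r_j$ is at most $\kappa^2$, and $\|1-r_j/\bar r_j\|\le\kappa\tau$ by \eqref{eq:key}. Telescoping the product gives $\|1-R/\bar R\|\le\omega\kappa^{2\omega-1}\tau$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:regret}}

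\subsection{Proof of Theorem~\ref{thm:est}}

The visited pieces form a forest whose roots are the chain components. Sizes halve at each step, so there are at most $L$ depths. Distinct pieces at the same depth are disjoint and are not joined by an undirected edge. Lemma~\ref{lem:block}(iv) gives $\sum_U\|f_U\|^2\le\|y\|^2\le1$. Applied to $H_A$, it gives $\sum_B\|f_B\|^2\le\|f_A\|^2$, where the sum is over the children $B$ of a split piece $A$. Hence
\[
\sum_{A\text{ visited}}\|f_A\|^2\le L .
\]
A split piece has $\|f_A\|^2>\eta^2/\kappa$, and so $\tau_A<\sqrt\kappa/\Gamma\le1$. There are at most $\kappa L/\eta^2$ split pieces, each with at most $\omega$ probed nodes. By Lemma~\ref{lem:probe}, the number of rounds is at most
\[
\sum_{A\text{ split}}\frac{C\omega\kappa\ell\,\Gamma^2\|f_A\|^2}{\eta^2}\le\frac{C\Lambda}{\epsilon^2}.
\]
These bounds hold for all outcomes of the experiments.

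Each node is probed at most once, so all probes succeed with probability at least $1-\delta$. Assume that they do. Then $G$ stays in $\mathbb H$. Let $B$ be a child of $A$. Every node of $N_B$ lies in $S_{A'}$ for some visited $A'\supseteq A$. For such a piece $\|f_{A'}\|\ge\|f_A\|$, and so $\tau_{A'}\le\tau_A$. Consequently, once $S_A$ has been probed,
\begin{equation}\label{eq:boundary}
\|u_j^H-u_j\|\le\tau_A\quad\text{for all }j\in N_B\cup S_A\text{ and }H\in\mathbb H .
\end{equation}

Fix an arm $a$ at a node $i$. Let $A_1\supset\dots\supset A_k$, $k\le L$, be the visited pieces containing $i$. By Lemma~\ref{lem:block}(iii), $\ip{f_{A_1}}{u_a}=\mu_a$. For consecutive pieces $A\supset B$ in this chain, Lemma~\ref{lem:stab} and \eqref{eq:boundary} give
\[
|\ip{f_A-f_B}{u_a}|=|\ip{f_A}{u_a-M_B^{H_A}u_a}|\le\|f_A\|\,\Gamma\tau_A=\eta .
\]
If $A_k$ is dropped, then $\widehat\mu_a=0$ and $|\ip{f_{A_k}}{u_a}|\le\eta$. Otherwise $i\in S_{A_k}$, and Lemma~\ref{lem:rep}(iii) gives $|\widehat\mu_a-\ip{f_{A_k}}{u_a}|\le\eta$. In both cases $|\widehat\mu_a-\mu_a|\le k\eta\le\epsilon$. \qed

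\subsection{Proof of Theorem~\ref{thm:general}}

At most $T$ probes are started within the horizon. So with probability at least $1-T^{-2}$, every completed probe succeeds. Here and in the proof of Theorem~\ref{thm:sqrt}, we bound $\sum_t(\mu^*-\mu_{a_t})$ on this event. Its complement contributes at most $2\sqrt\kappa/T$ to the expectation, which is absorbed because $\Lambda\ge\kappa$ and $\Delta\le2\sqrt\kappa$. In both versions the first run has accuracy at least $T\epsilon_0\ge\sqrt\kappa$.

Let $\epsilon$ be the accuracy of the last run that is started, and put $m=\max\{\epsilon_0,\Delta\}$. A completed run with accuracy less than $\Delta/4$ passes the exit test. Hence $\epsilon\ge m/8$. By Theorem~\ref{thm:est} and a geometric sum, the runs take at most $C\Lambda/m^2$ rounds. Each round has regret at most $2\sqrt\kappa$.

If the exit test is passed, the chosen arm is optimal. If the loop ends without passing it, then $\epsilon=\epsilon_0\ge m/8$ and the chosen arm is within $2\epsilon_0$ of the optimum. The remaining regret is at most $2\epsilon_0T=2\sqrt\kappa\Lambda/\epsilon_0^2$. In all cases the total is at most $C\sqrt\kappa\Lambda/m^2$, which is the stated bound. \qed

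\subsection{Proof of Theorem~\ref{thm:sqrt}}

\begin{lemma}\label{lem:lip}
In the linear model, suppose that all probes in a run of Algorithm~\ref{alg:split} succeed. Let $\gamma=\max_a|\mu_a|$. For every $H$ in the final set $\mathbb H$ and every node $i$,
\[
|\ip y{u_i^H-u_i}|\le\big(\sqrt{2\omega L}\,\gamma+2L\epsilon\big)\,\|u_i^H-u_i\| .
\]
\end{lemma}

\begin{proof}
Put $\zeta=\eta/\sqrt\kappa$, so that $\sqrt\omega\,\tau_A\|f_A\|=\zeta$ for every split piece $A$. For a chain component $U$ we have $M_U=\Phi_U$ by Lemma~\ref{lem:block}(iii). For a child $B$ of $A$, \eqref{eq:stab} and \eqref{eq:boundary} give $\|\Phi_B(f_A-f_B)\|\le\zeta$. Summing along the chain of pieces above any visited piece $A$ gives $\|\Phi_A(y-f_A)\|\le(L-1)\zeta$. A piece is split exactly when $\|f_A\|>\zeta$. Thus
\begin{equation}\label{eq:mass}
\|\Phi_Ay\|\le L\|f_A\|\ \text{ if $A$ is split},\qquad \|\Phi_Ay\|\le L\zeta\ \text{ if $A$ is dropped}.
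\end{equation}

Let $U$ be the chain component of $i$, and let $w=u_i^H-u_i$. Then $w=\Phi_Uw$. Call a visited piece in $U$ \emph{near} if it contains $i$ or a parent of $i$ in $G$ or in $H$. These nodes of $U$ form two cliques, and a clique meets at most one piece at each depth. There are therefore at most $2L$ near pieces. The set $U$ is partitioned into the separators of the near split pieces, the near dropped pieces, and those children of near pieces that are not near. We bound the contribution of each kind to $\ip yw=\ip{\Phi_Uy}w$.

The separators contain at most $2\omega L$ nodes, and $|\ip y{e_j/\sigma_j}|=\sigma_j|\ip y{u_j}|\le\gamma$ for each of them. Together they contribute at most $\sqrt{2\omega L}\,\gamma\|w\|$. By \eqref{eq:mass}, each near dropped piece contributes at most $L\zeta\|w\|$.

Finally, let $A$ be a near split piece, and let $B$ be a child of $A$ that is not near. Then $i\notin W_B^G\cup W_B^H$. By Lemma~\ref{lem:block}(iii) and the orthogonality of the errors, $M_B^Gu_i=0$ and $M_B^Hu_i^H=0$. In the notation of Lemma~\ref{lem:stab}, it follows that
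\[
M_B^Gw=(I-\Pi_J)\Pi_{\bar B}u_i^H=(I-\Pi_J)\Pi_{J'}u_i^H\in\cV' .
\]
Since $\Phi_B=\Phi_BM_B^G$, \eqref{eq:stab} and \eqref{eq:boundary} give $\|\Phi_Bw\|\le\sqrt\omega\,\tau_A\|M_B^Gw\|$. Sum over these children of $A$. The Cauchy--Schwarz inequality, Lemma~\ref{lem:block}(iv) and \eqref{eq:mass} give
\[
\sum_B|\ip{\Phi_By}w|\le\|\Phi_Ay\|\,\sqrt\omega\,\tau_A\|w\|\le L\zeta\|w\| .
\]
The last two kinds of sets thus contribute at most $2L^2\zeta\|w\|\le2L\epsilon\|w\|$ in total.
\end{proof}

We now prove the theorem. Since both signs are available, $\mu^*=\gamma$ and every round has regret at most $2\gamma$. If $\gamma\le5\epsilon_0$, the regret is at most $10\sqrt{\Lambda T}$. Assume that $\gamma>5\epsilon_0$.

A completed run with $\epsilon\le\gamma/5$ passes the exit test. Hence every run that is started has $\epsilon\ge\gamma/10$, and the first loop ends by passing the test unless the horizon is reached. Its regret is at most $2\gamma\cdot C\Lambda/\gamma^2\le C\sqrt{\Lambda T}$.

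Let $\epsilon$ be the accuracy of the last run, and let $k$ be the initial size of $\cA'$. This set contains an optimal arm. Each of its arms has reward at least $\epsilon$ and is within $4\epsilon$ of the optimum. In particular its arms lie at distinct nodes. Bessel's inequality gives $\sum_j\sigma_j^2\ip y{u_j}^2\le1$, so $k\le\kappa/\epsilon^2$.

Since $\gamma\le10\epsilon$, the factor in Lemma~\ref{lem:lip} is at most $\Xi$. The set $\mathbb H$ only shrinks during the second loop. After the probes at accuracy $\tau$, we therefore have $|\ip y{u_a^H}-\mu_a|\le\Xi\tau$ for all $a\in\cA'$. The optimal arm is never removed, and each survivor is within $4\Xi\tau$ of it. So each pull in the phase with accuracy $\tau$ has regret at most $8\Xi\tau$. That phase has at most $Ck\kappa\ell/\tau^2$ rounds.

Put $\tau_*=(k\kappa\ell/T)^{1/2}$. The phases with $\tau\ge\tau_*$ contribute at most $C\Xi k\kappa\ell/\tau_*$. The later phases contribute at most $8\Xi\tau_*T$. The sum is at most
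\[
C\,\Xi\sqrt{k\kappa\ell T}\le C\kappa L\sqrt{\omega\ell T}\le C\sqrt{\Lambda T}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:finite}}

Let $\Sigma$ and $\widehat\Sigma$ be the population and sample second-moment matrices of $(X,Y)$. Apply the Gaussian singular value bounds of \cite[Theorem 6.1]{Wain} to the whitened sample. With probability at least $1-1/T$,
\begin{equation}\label{eq:loewner}
(1-\alpha)\Sigma\preceq\widehat\Sigma\preceq(1+\alpha)\Sigma,\qquad \alpha=C\sqrt{(K+\log T)/n_0}.
\end{equation}
The complement contributes at most $2\sqrt\kappa$ to the regret, so fix a sample that satisfies \eqref{eq:loewner}. Schur complements inherit \eqref{eq:loewner}. Every sample partial correlation is thus within $C\alpha<\lambda/2$ of its true value. Thresholding at $\lambda/2$ recovers all d-separations between pairs of nodes, and hence $\cE$.

The learner fits the Gaussian model of a member of the class by maximum likelihood, regressing $Y$ on all of $X$. It runs Algorithm~\ref{alg:bandit} with the fitted law $\widehat P$. Equivalent DAGs define the same Gaussian model, so we may analyze the fit as if it used $G$. Let $P_a$ and $\widehat P_a$ be the true and fitted laws under arm $a$, both with graph $G$.

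For each equation, including that of $Y$, let $h_j$ be the fitted regression function minus the true one. By \eqref{eq:loewner}, $|\widehat\sigma_j^2/\sigma_j^2-1|\le\alpha$. The normal equations and \eqref{eq:loewner} give $(1-\alpha)\|h_j\|^2\le\alpha\|h_j\|\sigma_j$. The chain rule and Lemma~\ref{lem:rep}(ii) now yield
\[
\KL(P_a\,\|\,\widehat P_a)\le\sum_j\Big(C\alpha^2+\frac{\E_ah_j^2}{2\widehat\sigma_j^2}\Big)\le C\kappa K\alpha^2\le\frac{c_0}T .
\]
Here $c_0$ is as small as we wish if the constant in $n_0$ is large. The same bound holds for $\KL(P\,\|\,\widehat P)$.

An affine change of variables turns two nondegenerate Gaussian laws into $N(m,\mathrm{diag}(\nu_i))$ and $N(0,I)$. If all $\nu_i<2$, their divergences are
\[
\KL=\frac12\sum_i(\nu_i-1-\log\nu_i+m_i^2),\qquad
\log(1+\chi^2)=\sum_i\Big(\frac{m_i^2}{2-\nu_i}-\frac12\log\big(\nu_i(2-\nu_i)\big)\Big).
\]
When $\KL$ is small, all $\nu_i$ lie in $[1/2,3/2]$, we have $\|m\|^2\le2\KL$, and $\log(1+\chi^2)\le C\KL$.

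Apply this to $P$ and $\widehat P$, and to the unmanipulated coordinates under each arm. There are three consequences. First, the fitted model satisfies Assumption~\ref{ass:lin} with $\Var(Y)\le1$. Second, its rewards are within $C\sqrt{\kappa/T}$ of the true ones, since $Y$ has variance at most $7\kappa$ under each fitted arm. Third, by conditioning on one round at a time, the likelihood ratio of the true to the fitted law of the whole history has second moment at most $e$ under the fitted law.

In the fitted model, the bounds of Theorems~\ref{thm:general} and~\ref{thm:sqrt} hold outside an event of probability $T^{-2}$. By the Cauchy--Schwarz inequality, this event has true probability at most $\sqrt e/T$. Replacing the fitted rewards by the true ones adds at most $C\sqrt{\kappa T}$, which is absorbed in both bounds. \qed

\section{Proofs of the results in Sections~\ref{sec:lower} and~\ref{sec:latent}}

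We compare a model $0$ with models indexed by nodes $i$. Let $n_i$ be the number of pulls at node $i$, and let $d_i$ be the KL divergence of the history under model $0$ from the history under model $i$. It is the sum over arms of the expected number of pulls under model $0$ times the divergence of one pull \cite[Lemma 15.1]{LS}. If $\E_0n_i\le T/2$ and $d_i\le1/8$, Pinsker's inequality gives $\E_in_i\le3T/4$. If also every arm away from $i$ has regret at least $g$ in model $i$, then in that model
\begin{equation}\label{eq:needle}
\cR_T\ge gT/4 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}(a) and (b)}

Take $n$ \emph{hubs} $X_1,\dots,X_n$ that are independent standard normal, and let $Z=n^{-1/2}\sum_{h\le n}X_h$. Take $k\ge2$ \emph{leaves} $X_i=rZ+\sqrt{1-r^2}\,\xi_i$, where $|r|\le1/2$ and the $\xi_i$ are independent standard normal. All other variables are independent standard normal. Let $Y$ be $y(X)$ plus independent $N(0,1/4)$ noise, with $y$ chosen below. This defines $P$.

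In model $0$, the causal order is the hubs and then the leaves. In model $i$, it is leaf $i$, then the hubs, then the other leaves. Put $v_h=\Var(X_i\mid X_1,\dots,X_{h-1})$, so that $v_h\ge1-r^2+r^2/n$. In model $i$, Gaussian conditioning shows that hub $h$ has error variance $1-r^2/(nv_h)\ge3/4$, and that its total effect on $Z$ is
\begin{equation}\label{eq:hub}
\frac1{\sqrt n}\cdot\frac{1-r^2}{v_h-r^2/n}\in\Big[0,\frac1{\sqrt n}\Big].
\end{equation}
So all these models have $\kappa\le2$.

Models $0$ and $i$ agree on all arms except those at $i$ and at the hubs. Under $do(X_i=x)$ they differ only in the law of $Z$, which is $N(0,1)$ or $N(rx,1-r^2)$. The divergence is $r^2/(1-r^2)+\frac12\log(1-r^2)\le r^2$.

Now consider $do(X_h=x)$. In both models the earlier hubs are standard normal. Given the earlier hubs, $X_h=x$ and $X_i$, the remaining variables have their observational conditional law. Given the earlier hubs, $X_i$ has law $N(m+rx/\sqrt n,\ v_h-r^2/n)$ in model $0$ and $N(m,v_h)$ in model $i$, for the same $m$. The divergence is $-\frac12\log(1-r^2/(nv_h))\le r^2/n$. If $n_{\rm hub}$ counts the pulls at hubs, then
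\begin{equation}\label{eq:kl}
d_i\le r^2\big(\E_0n_i+\E_0n_{\rm hub}/n\big).
\end{equation}
Choose a leaf $i$ with $\E_0n_i\le T/k$.

(a) Let $n=k=\lfloor\omega/2\rfloor$, and place the hubs and leaves in a largest undirected clique. By (G3), all the models have DAGs in the given class. Take $r>0$ and
\[
y=\frac Z2+\frac1{2\sqrt n}\sum_{j\text{ leaf}}(X_j-rZ),
\]
which has variance at most $1/2$. In model $0$, the arm $do(X_i=1)$ has reward $1/(2\sqrt n)$. In model $i$ its reward is $r/2+(1-r^2)/(2\sqrt n)\ge1/(2\sqrt n)+r/4$. In that model, the effect of another leaf is $1/(2\sqrt n)$, and the effect of a hub is $\frac12(1-r/\sqrt n)$ times \eqref{eq:hub}. So every arm away from $i$ has regret at least $r/4$.

By \eqref{eq:kl}, $d_i\le2r^2T/n$. Taking $r=\frac14\min\{1,\sqrt{n/T}\}$ in \eqref{eq:needle} proves the regret bound. For estimation within $T$ rounds, take $r=12\epsilon$. An accurate estimate of the reward of $do(X_i=1)$ distinguishes the two models with error at most $1/4$ under each. Pinsker's inequality gives $d_i\ge1/2$, and so $T\ge n/(4r^2)$.

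(b) Let $n=\omega-1$ and $k=K-n\ge K/2$. Let $\cE$ be the undirected graph in which the hubs form a clique and each leaf is adjacent exactly to the hubs. The orders above create no v-structure. Take $y=-Z/2$ and $r=-\rho$, where
\[
\rho=\tfrac14\min\{1,\ n^{1/6}T^{-1/3},\ \sqrt{k/T}\}.
\]
In model $0$, leaves have reward $0$ and hubs have reward $-1/(2\sqrt n)$. In model $i$, leaf $i$ has reward $\rho/2$ and all other arms have reward at most $0$.

If the regret in model $0$ is at least $\rho T/8$, we are done. Otherwise $\E_0n_{\rm hub}\le\sqrt n\rho T/4$, and \eqref{eq:kl} gives $d_i\le\rho^2T/k+\rho^3T/(4\sqrt n)\le1/8$. By \eqref{eq:needle}, the regret in model $i$ is then at least $\rho T/8$.

For the nonparametric version, take one hub $X_1$ uniform on $\{\pm1\}$ and let $Y=-X_1$. Given the hub, let the leaves be independent signs with mean $-\rho X_1$. Each arm sets its node to $1$ with probability $3/4$ and to $-1$ otherwise. Assumption~\ref{ass:np} holds with $\kappa=3$, and the rewards are as above with $n=1$. The two nonzero divergences compare a fair sign with a sign of mean $\pm\rho$, so they are at most $\rho^2$. The same argument applies. \qed

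\subsection{Proof of Theorem~\ref{thm:lower}(c)}

Let $n=\omega/2$, $k=\lfloor K/n\rfloor-1\ge\max\{4,K/\omega\}$, and $b=(3/4)^{\omega/4}\le1/50$. Take disjoint blocks $B_0,\dots,B_k$ of $n$ nodes each. The undirected cliques of $\cE$ are the sets $B_0\cup B_l$ for $l\ge1$. Any remaining nodes are isolated fair signs.

Let $s$ be an auxiliary fair sign. Let $Q$ be the law of $2n$ signs that, given $s$, are independent and equal to $s$ with probability $3/4$. On the blocks, define
\[
P(x)=Q(x_{B_0})\prod_{l\ge1}Q(x_{B_l}\mid x_{B_0}).
\]
Model $l$ factorizes $P$ in the order $B_l$, then $B_0$, then the other blocks, with a fixed order inside each block. This DAG has no v-structure. The sign $s$ serves only to define the conditional probabilities and is not a variable of the model.

For $S\subseteq B_0\cup B_l$, put $m(S)=\E_Q[s\mid X_S]$. Each conditional probability in the model has the form $\frac12\pm\frac14m(S)$, so Assumption~\ref{ass:np} holds with $\kappa=4$. If $|S|\ge n$, then
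\[
\E|m(S)-s|=\E[1-m(S)^2]\le\E\sqrt{1-m(S)^2}=(\sqrt3/2)^{|S|}\le b .
\]
The last expectation is the Hellinger affinity between the laws of $X_S$ given $s=1$ and given $s=-1$. Hence
\begin{equation}\label{eq:decode}
\E|m(S)-m(B_0)|\le2b\qquad(|S|\ge n).
\end{equation}

Let $Y=m(B_0)$. In model $l$, setting the first node of $B_l$ to $1$ has reward $\frac12\E[s\,m(B_0)]\ge(1-b)/2$. An arm in $B_0$ leaves $m(B_l)$ centered and has density at most $4$ with respect to $P$. By \eqref{eq:decode}, its reward is at most $8b$. Arms outside $B_0\cup B_l$ have reward $0$. Thus every arm outside $B_l$ has regret at least $1/4$.

Let $j\in B_0$, and let $S$ be the set of its predecessors in $B_0$. In model $l$, the arm $do(X_j=x)$ has density
\[
\frac{1\{X_j=x\}}{\frac12+\frac x4m(B_l\cup S)}
\]
with respect to $P$. This expression is $4$-Lipschitz in $m(B_l\cup S)$. By \eqref{eq:decode}, the laws of this arm in models $l$ and $1$ are within $8b$ in total variation. The law of an arm outside $B_0$ is the same in all models $l$ for which its node is not in $B_l$.

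Consider a reference bandit that uses these common laws outside $B_0$ and the laws of model $1$ on $B_0$. Let $T_0=\lfloor\min\{T,k/4,1/(32b)\}\rfloor\ge1$. In the first $T_0$ rounds of the reference bandit, some block $B_l$ with $l\ge1$ is pulled with probability at most $T_0/k\le1/4$. Couple model $l$ with the reference bandit. Until $B_l$ is pulled, their histories agree in these rounds except with probability $8bT_0\le1/4$. So in model $l$, with probability at least $1/2$, the learner avoids $B_l$ for $T_0$ rounds. Its regret is at least $T_0/8$. \qed

\subsection{Proof of Theorem~\ref{thm:latent}}

Let $y$ be the linear least-squares projection of $Y$ on $X$. As in \eqref{eq:do}, the arm $a=do(X_j=x)$ changes $Y$ into $Y+(x-X_j)\gamma_j$, where $\gamma_j=\E[(Y-\xi)e_j]/\sigma_j^2$. Thus $\mu_a=x\gamma_j$, and $\E_aY^2\le6$ because $|\gamma_j|\le1$. For $j\notin\mathcal I_1$ we have $\E[\xi e_j]=0$, and so $\mu_a=\ip y{u_a}$.

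Algorithm~\ref{alg:split} uses only the experimental values of $X$, whose laws are unaffected by the confounding. It therefore still estimates every $\ip y{u_a}$ within $\epsilon$. Run it with $\epsilon=(\Lambda/T)^{1/3}$ and $\delta=T^{-3}$. Keep the arms in $\mathcal I_1$ and, among the other arms, one with the largest estimate. Then run robust UCB on these at most $2K_1+1$ arms. The regret is at most $C\Lambda/\epsilon^2+2\epsilon T+C\sqrt{K_1T\log T}$, as claimed.

For the lower bound, let $e_1,\dots,e_K,\xi_0$ be independent standard normal and let $X_j=e_j$. In model $0$ let $Y=\xi_0$. In model $i\in\mathcal I_1$ let $Y=\rho X_i+(\xi_0-\rho e_i)$. All these models have the same observational law. Models $0$ and $i$ differ only under $do(X_i=x)$, where $Y$ has law $N(0,1)$ or $N(\rho x,1+\rho^2)$. The divergence is $\frac12\log(1+\rho^2)\le\rho^2$. Take $\rho=\frac14\min\{1,\sqrt{K_1/T}\}$, and choose $i$ with $\E_0n_i\le T/K_1$. Then \eqref{eq:needle} gives $\cR_T\ge\rho T/4$. If only $do(X_i=-1)$ is available, replace $\rho$ by $-\rho$ in the definition of model $i$. \qed

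\end{document}
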